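# A BANDWIDTH THRESHOLD FOR THE RECURSIVE RELATIVE REGRESSION PREDICTOR WITH RESPONSES NEAR ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we run the recursive relative regression estimator as a one-step-ahead predictor on i.i.d. data and follow its average squared relative error $RE_n$. We treat responses with $P(|Y|\le y\mid T=t)\sim p(t)y^\alpha$ as $y\to0$, where $0<\alpha<2$. Their second inverse moment is infinite, and the best attainable limit of $RE_n$ is 1. Under regularity conditions (a unimodal, light-tailed design on the line, and either positive responses or light-tailed additive noise), we find the stable limit law of $RE_n-1$ and its almost sure order up to logarithmic factors. For bandwidths $n^{-\gamma}$ this gives an explicit threshold $\gamma^*$, below which $RE_n\to1$ and above which $RE_n$ is unbounded. For a Gaussian pair with correlation $0<|\rho|<1$, the limit law is fully explicit and $\gamma^*=(1-\rho^2)/2$. In that model the usual bandwidth $n^{-1/5}$ makes the error tend to infinity whenever $\rho^2>3/5$.

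2020 *Mathematics Subject Classification.* Primary 62G08; Secondary 60F05, 62L12.

*Key words and phrases.* Recursive relative regression, sequential prediction, infinite inverse moments, stable law.

## 1. Introduction

Relative regression measures a forecast error in proportion to the response. Let $(T_i,Y_i)_{i\ge1}$ be independent copies of a pair $(T,Y)$ of real random variables, and let $f$ be the density of $T$. When the first two conditional inverse moments are finite, Park and Stefanski [15] showed that the squared relative error is minimized by
$$r(t)=\frac{E(Y^{-1}\mid T=t)}{E(Y^{-2}\mid T=t)}.$$
Kernel estimation of $r$ is due to Jones et al. [11]. It was extended to functional covariates in [7] and to censored responses in [5]. Slaoui and Khardani [16] gave a recursive version.

Using the weights of Amiri [1], Lessak, Mezhoud and Mohdeb [12] proposed the predictor
$$\widehat r_n(t)=\frac{\sum_{i=1}^n h_i^{-l}\,Y_i^{-1}K\big(\frac{t-T_i}{h_i}\big)}{\sum_{i=1}^n h_i^{-l}\,Y_i^{-2}K\big(\frac{t-T_i}{h_i}\big)},\qquad l\in[0,1].\tag{1.1}$$
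We set $0/0=0$ and $\widehat r_0=0$. They obtained almost complete convergence at a fixed point, assuming that all conditional inverse moments are finite.

Two features of [12] suggest a question. First, the recursion is designed for prediction in real time. The natural form of their error criterion is therefore the prequential one of Dawid [6],
$$RE_n=\frac1n\sum_{i=1}^n\Big(\frac{Y_i-Y_i^*}{Y_i}\Big)^2,\qquad Y_i^*=\widehat r_{i-1}(T_i).\tag{1.2}$$
Second, their three simulation models have additive Gaussian noise, so that $E(Y^{-2}\mid T)=\infty$. Every nonzero forecast then has infinite risk, while the forecast 0 has loss 1. In particular $E(RE_n)=\infty$ for $n\ge2$. *Does the error that is actually observed nevertheless converge to its optimal value?*

It is well known that percentage errors behave badly near zero; see Hyndman and Koehler [10]. De Myttenaere et al. [14] showed that the best forecast under the absolute percentage error is 0 when $E|Y|^{-1}=\infty$. Limit laws for self-normalized sums of heavy-tailed variables, which are close relatives of (1.1) at a fixed point, go back to Logan et al. [13]. Average errors of sequential kernel predictors have been studied for ordinary losses under moment conditions [2, 9]. To our knowledge, the behaviour of (1.2) without a second inverse moment has not been described.

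The objective of this paper is to describe it. Suppose that $P(|Y|\le y\mid T=t)\sim p(t)y^\alpha$ with $0<\alpha<2$, and that $h_n=n^{-\gamma}$ with $0<\gamma<1$. Under the assumptions of Section 2, the answer is yes if $\gamma<\gamma^*$ and no if $\gamma>\gamma^*$, where
$$\gamma^*=\frac12\min\Big\{1,\frac{\alpha q}{1+q}\Big\},\qquad q=\sup\Big\{s\ge0:\ \sup_t\frac{f(t)}{p(t)^s}<\infty\Big\}.\tag{1.3}$$
Here and below, formulas are read as limits when $q=\infty$.

The mechanism is as follows. Small responses pull $\widehat r_n$ towards zero, which protects it against later small responses. Where both $f$ and $p$ are small this protection comes late, and such regions can dominate the whole error. In the Gaussian model they grow in importance with the correlation, so a more informative covariate lowers the threshold.

Section 2 contains the assumptions, the results and their proofs. Section 3 evaluates the results on the models of [12], and Section 4 concludes.

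## 2. Main results

The letters $c,C$ denote positive constants that may change from line to line. A function $u$ is called *tame* if $|u(x)-u(x')|\le C(1+|x|)^C|x-x'|$ whenever $|x-x'|\le1$. We use the following assumptions.

**[A1]:** $T$ takes values in a closed interval $I$, bounded or not, on which $f$ is positive and unimodal. Moreover $\log f$ is tame on $I$, and $f(t)\le Ce^{-c|t|}$.

**[A2.1]:** $E\exp(|Y|^c)<\infty$, and for some $\alpha\in(0,2)$,
$$P(|Y|\le y\mid T=t)=\int_0^y\alpha v^{\alpha-1}g(t,v)\,dv,\qquad 0\le y\le1,$$
where $g$ is positive and bounded on $I\times[0,1]$ and $\log g$ is tame. We put $p(t)=g(t,0)$.

**[A2.2]:** Either $Y>0$ (*positive case*), or $Y=m(T)+\epsilon$ (*additive case*). In the additive case, $m$ is tame and $\epsilon$ is independent of $T$, with a positive density $\varphi$ on $\mathbb R$ such that $\log\varphi$ is tame and $\varphi(y)\le Ce^{-c|y|}$.

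**[A3]:** $K$ is a bounded density that vanishes outside $[-1,1]$, and $K\ge c$ near 0.

**[A4]:** $(h_n)$ is nonincreasing and regularly varying with index $-\gamma$, where $0<\gamma<1$.

**Remark 2.1.**

- Assumption [A1] covers uniform, Gaussian and exponential designs.
- In the additive case, [A2.1] follows from the other assumptions, with $\alpha=1$ and $p(t)=2\varphi(-m(t))$.
- The positive case covers Gamma responses of shape $\alpha<2$ whose scale is a smooth positive function on a compact $I$.

We first check that 1 is the right benchmark.

**Proposition 2.2.** *Under [A2.1], any forecasts $Y_i^*$ that are measurable functions of $T_i$ and the earlier observations satisfy $\liminf RE_n\ge1$ almost surely.*

*Proof.* Let $e_k(t)=\inf_\theta E[\min\{k,(1-\theta/Y)^2\}\mid T=t]\le1$. Take near-minimizers converging along a subsequence to some $\theta\in[-\infty,\infty]$. Fatou's lemma gives $\lim_k e_k(t)\ge E[(1-\theta/Y)^2\mid T=t]$. The right side is 1 if $\theta=0$ and infinite otherwise, so $e_k(t)\uparrow1$. The strong law for bounded martingale differences gives $\liminf RE_n\ge Ee_k(T)$ for every $k$. □

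For $t\in I$, write $p=p(t)$ and
$$\nu_n=nh_n,\qquad N=\nu_nf(t),\qquad z=(Np)^{1/\alpha},\qquad d=d_n(t)=\min\Big\{1,\frac{N+z}{z^2}\Big\}.$$
Roughly, $N$ observations are used at $t$, the largest $1/|Y_i|$ among them has order $z$, and $d$ is the size of the estimator. Define also
$$U_n=\sup_{t\in I}zd,\qquad M_n=\max_{i\le n}U_i^2h_i^{-2/\alpha},\qquad B_n=\int_I|\widehat r_n|^\alpha pf\,dt,\qquad A_n=\sum_{i<n}EB_i .$$

**Theorem 2.3.** *If [A1]–[A4] hold, then:*

(i) *almost surely, for all large $n$,*
$$(\log n)^{-C}M_n\le n(RE_n-1)\le(\log n)^CM_n;$$

(ii) *the sequence $\sigma_n=(\Gamma(1-\alpha/2)A_n)^{2/\alpha}$ satisfies the same bounds, and*
$$\frac{n(RE_n-1)}{\sigma_n}\xrightarrow{\ \mathcal D\ }\Sigma,\qquad\text{where } Ee^{-v\Sigma}=\exp(-v^{\alpha/2}),\ v\ge0 .$$

*Proof.* Put $X=1/Y$, $X_i=1/Y_i$ and $W_i=Y_i^*X_i$. Then
$$n(RE_n-1)=Q_n-2\sum_{i\le n}W_i,\qquad Q_n=\sum_{i\le n}W_i^2 .\tag{2.1}$$
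We control these two terms with three lemmas.

*Conventions.* We write $u\lesssim v$ if $u\le C(\log n)^Cv$ for large $n$, and $u\approx v$ if also $v\lesssim u$. We write $u\asymp v$ if $cv\le u\le Cv$. The symbol $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$. We denote by $\eta_n$ any sequence of the form $C\exp(-(\log n)^c)$.

Estimates are uniform in $t\in I_n=I\cap[-\log^2n,\log^2n]$. The value $\widehat r_n(t)$ is zero or a convex combination of the responses, so
$$|\widehat r_n(t)|\le\max_{i\le n}|Y_i|\lesssim1\quad\text{w.o.p. and in every }L^k.\tag{2.2}$$
Hence exceptional events and points $t\notin I_n$ contribute $O(n^{-\infty})$ to the expectations below. We also use Chernoff's bounds. A sum of independent $[0,1]$-valued variables with total mean $\mu$ is at most $C(\mu+\log^2n)$ w.o.p., and it is at least $\mu/2$ w.o.p. if $\mu\ge c\log^2n$.

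By tameness, we can choose $\delta=(\log n)^{-C_0}$ such that, for $t'\in I$ with $|t'-t|\le\delta$ and $0\le y\le\delta$,
$$f(t')/f(t)\in[1/2,2],\qquad g(t',y)/p\in[1/2,2],\tag{2.3}$$
and $|m(t')-m(t)|\le1$ in the additive case. Integrating separately over $|Y|\le\delta$ and $|Y|>\delta$ gives, for such $t'$ and all $u>0$,
$$E[\min(1,|uX|^k)\mid T=t']\lesssim(pu^\alpha+u^k)\log(2+1/u),\qquad k=1,2.\tag{2.4}$$
Since $g$ is bounded, every $t'\in I$ satisfies
$$E[\min(1,u^2X^2)\mid T=t']\le Cu^\alpha.\tag{2.5}$$

Call an index $i$ *early* if $h_i>\delta$, and *late* otherwise. The number of early indices is $\lesssim1$. Set
$$J_i=\{|T_i-t|\le h_i\},\quad w_i=\Big(\frac{h_n}{h_i}\Big)^lK\Big(\frac{t-T_i}{h_i}\Big),\quad S=\sum_{i\le n}w_iX_i,\quad V=\sum_{i\le n}w_iX_i^2 .$$
Then $\widehat r_n(t)=S/V$ and $w_i\le C\mathbf 1_{J_i}$. By (2.3), [A3] and Karamata's theorem [3],
$$P(J_i)\le4h_if(t)\ \ (i\text{ late}),\qquad\sum_{i\le n}h_i\le C\nu_n,\qquad P(w_i\ge c)\ge ch_nf(t)\ \ (n/2\le i\le n).\tag{2.6}$$

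Finally, let $x=z+\sqrt N$ and $\Lambda=(\log n)^{C_1}$, with $C_1$ sufficiently large. We always have $d\ge\min(1,1/z)\ge n^{-C}$. If $N\ge1$, then
$$d\asymp(N+z)/x^2\ge1/x,\qquad N(px^{-\alpha}+x^{-2})\le2.\tag{2.7}$$

**Lemma 2.4.** *Under [A1]–[A4]:*

(a) *if $N\ge\Lambda$, then w.o.p. $V\gtrsim x^2$, and in the positive case $S\gtrsim N+z$;*

(b) *$|\widehat r_n(t)|\lesssim d$ w.o.p.;*

(c) *if $N\ge\Lambda$, then $E|\widehat r_n(t)|^\alpha\gtrsim d^\alpha$.*

*Parts (a) and (b) remain true when any one observation is deleted.*

*Proof.* (a) By (2.6), w.o.p. at least $cN$ indices satisfy $w_i\ge c$. By (2.2), w.o.p. all $|X_i|\gtrsim1$. Thus $V\gtrsim N$, and $S\gtrsim N$ in the positive case. This suffices if $z\le\sqrt N$.

Otherwise let $z'=z(\log n)^{-2/\alpha}$, which exceeds $1/\delta$. The expected number of indices with $w_i\ge c$ and $|X_i|\ge z'$ is at least $cNp(z')^{-\alpha}=c\log^2n$. So w.o.p. there are at least two of them. This gives $V\gtrsim z^2$, and $S\gtrsim z$ in the positive case.

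(b) If $N<\Lambda$, then $d\gtrsim1$ and (2.2) applies. Otherwise we use
$$|S|\le Cx\sum_{i\le n}\mathbf 1_{J_i}\min(1,|X_i|/x)+V/x .$$
By (2.4), (2.6) and (2.7), the sum has mean $\lesssim1+N/x$, so it obeys the same bound w.o.p. Part (a) gives $|S|/V\lesssim(x+N)/x^2\lesssim d$. Deleting one observation affects neither argument.

(c) Let $\Omega_i=\{w_i=0\text{ or }|X_i|\le x\}$ and $\Omega=\bigcap_{i\le n}\Omega_i$. We have $P(\Omega_i^c)\le C\Lambda^{-\alpha/2}$ for every $i$, and $P(\Omega_i^c)\le8h_if(t)px^{-\alpha}$ for late $i$. These probabilities are at most $1/2$ and have a bounded sum, so $P(\Omega)\ge c$.

On $\Omega$ we have $V\le Cx^2\sum_i\mathbf 1_{J_i}\min(1,X_i^2/x^2)$. The right side is $\lesssim x^2$ w.o.p., by (2.4) and (2.7). Together with (a), this proves (c) in the positive case.

In the additive case, $\alpha=1$ and $z\le CN$. It is enough to prove
$$E(S^2\mid\Omega)\gtrsim N^2.\tag{2.8}$$
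Indeed, $|S|\le Cnx$ on $\Omega$, so (2.8) gives $E\widehat r_n(t)^2\gtrsim d^2$, and (b) turns this into $E|\widehat r_n(t)|\gtrsim d$. Note that the variables $w_iX_i$ remain independent given $\Omega$.

Consider $G(\mu)=\int_{|y|\ge1/x}y^{-1}\varphi(y-\mu)\,dy$. By [A2.2], $|\varphi'(y)|\le Ce^{-c|y|}$ almost everywhere. Pairing $y$ with $-y$ shows that the range $|y|\le1$ contributes $O(e^{-c|\mu|})$. The same holds for the range $|y|>1$, $y\mu<0$. For large $|\mu|$, the range $|y-\mu|\le|\mu|/2$ contributes at least $(2/3-o(1))/|\mu|$ in absolute value, with the sign of $\mu$. Hence $|G|\le C$, and $\mu G(\mu)\ge1/2$ for $|\mu|\ge m_0$, where $m_0$ does not depend on $x\ge1$.

Suppose that $|m(t)|>m_0+1$. The terms $E(w_iX_i\mid\Omega)=E[w_iG(m(T_i))]/P(\Omega_i)$ with $i$ late have a common sign. Their sum has absolute value at least $cN/|m(t)|\gtrsim N$. The early terms contribute $\lesssim1$, so (2.8) holds when $C_1$ is large.

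Suppose that $|m(t)|\le m_0+1$. Then $p\ge c$ and $x\ge cN$. For $i\ge n/2$ we have $P(w_i>0\mid\Omega)\le1/2$, and therefore
$$\operatorname{Var}(w_iX_i\mid\Omega)\ge\tfrac12E(w_i^2X_i^2\mid\Omega)\ge cx^2P(w_i\ge c,\ x/2\le|X_i|\le x)\ge ch_nf(t)px .$$
Summing over $i$ gives (2.8). □

**Lemma 2.5.** *Under [A1]–[A4], $A_n\approx M_n^{\alpha/2}$ and*
$$\Big\|A_n^{-1}\sum_{i<n}B_i-1\Big\|_2\le\eta_n .$$

*Proof.* We have $d^\alpha pf=(zd)^\alpha/\nu_n$ and $zd=\min(z,1+N/z)$. At a mode of $f$, $zd\ge1$ for large $n$. Hence $U_n\ge1$ and $M_n\ge h_n^{-2/\alpha}$.

Choose $t_1$ at which $zd\ge U_n/2$. If $N<2\Lambda$ there, then $U_n\lesssim1$, and we take a mode as $t_1$ instead. In both cases $|t_1|\le C\log n$. By (2.3), $N\ge\Lambda$ and $zd\gtrsim U_n$ on an interval of length $\delta$ containing $t_1$. Lemma 2.4 now gives
$$EB_n\approx\int_{I_n}d^\alpha pf\,dt\approx\frac{U_n^\alpha}{nh_n}.\tag{2.9}$$
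For $i/2\le j\le i$ we have $U_j\asymp U_i$ and $h_j\asymp h_i$. Summing (2.9) therefore proves the first assertion. We also get $M_{2n}\le CM_n$.

Let a superscript $(j)$ indicate deletion of observation $j$, and put $\Delta_j(t)=|\widehat r_n(t)|^\alpha-|\widehat r_n^{(j)}(t)|^\alpha$. This vanishes when $|t-T_j|>h_j$. The Efron–Stein inequality [4, Theorem 3.1] states that $\operatorname{Var}F\le\sum_jE(F-F_j)^2$ if $F$ is a function of independent variables and $F_j$ does not involve the $j$th one. With the Cauchy–Schwarz inequality, it gives
$$\operatorname{Var}B_n\le\sum_{j\le n}2h_j\int_IE\Delta_j^2\;p^2f^2\,dt.\tag{2.10}$$

We claim that if $N\ge\Lambda$, then w.o.p.
$$|\Delta_j|\lesssim d^\alpha\mathbf 1_{J_j}\min(1,|X_j|/x).\tag{2.11}$$
For $|X_j|>x$ this is Lemma 2.4(b). Let $|X_j|\le x$. In the positive case, Lemma 2.4(a) gives
$$\big|\log(\widehat r_n/\widehat r_n^{(j)})\big|\le w_jX_j/S^{(j)}+w_jX_j^2/V^{(j)}\lesssim X_j/x,$$
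and we apply $|u^\alpha-v^\alpha|\le\alpha\max(u,v)^\alpha|\log(u/v)|$. In the additive case,
$$|\Delta_j|\le w_j\big|X_j-\widehat r_n^{(j)}X_j^2\big|/V\lesssim d|X_j|/x .$$
This proves (2.11).

For late $j$, relations (2.4), (2.6), (2.7) and (2.11) give $E\Delta_j^2\lesssim d^{2\alpha}h_j/\nu_n$. The same bound holds if $N<\Lambda$, since then $d\gtrsim1$ and $P(J_j)\le4\Lambda h_j/\nu_n$.

For early $j$, we have $E\Delta_j^2\le\eta_nd^{2\alpha}$. If $N\ge\sqrt{\nu_n}$, this follows from (2.5) and (2.11). Otherwise $f(t)<\nu_n^{-1/2}$, and tameness forces $|t|\ge(\log n)^c$. Then $P(J_j)\le\eta_n$, and Lemma 2.4(b) applies.

Since $\sum_{j\le n}h_j^2\le n^{-c}\nu_n$, relations (2.9) and (2.10) yield $\operatorname{Var}B_n\le\eta_n(EB_n)^2$. We finally add the standard deviations of the $B_i$. Those with $i>n^{\gamma/2}$ sum to at most $\eta_nA_n$. The others sum to $\lesssim n^{\gamma/2}$ by (2.2), while $A_n\gtrsim1/h_n$. □

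**Lemma 2.6.** *Under [A1]–[A4], for large $n$,*
$$D_n:=\sum_{i<n}\int_{I_i}d_if\,dt\le n^{-c}M_n .$$

*Proof.* We show that $Nd\le U_n^2$ on $I$ for large $n$. If $z^2\ge N$, then $d\ge N/z^2$, so $Nd\le(zd)^2$.

Suppose that $z^2<N$ at $t$. At a mode we have $z^2>N$, because $\alpha<2$. So $z^2=N$ at some $t'$ between $t$ and the mode. There $d=1$, and unimodality gives $N(t)\le N(t')=(zd)^2(t')\le U_n^2$.

It follows that $\int_{I_i}d_if\lesssim U_i^2/(ih_i)\le i^{-1}h_i^{2/\alpha-1}M_n$. We use this bound for $i>n^{\gamma/2}$, and the trivial bound 1 for the other indices. Since $M_n\ge h_n^{-2/\alpha}$, the lemma follows. □

We now return to (2.1). Let $\mathcal F_i$ be generated by the first $i$ observations, and put
$$\psi_i(\lambda)=E(1-e^{-\lambda W_i^2}\mid\mathcal F_{i-1}),\qquad\Psi_n(\lambda)=\sum_{i\le n}\psi_i(\lambda).$$
We have $\int_0^\infty(1-e^{-u^2/y^2})\alpha y^{\alpha-1}dy=\Gamma(1-\alpha/2)u^\alpha$. Also $|g(t,y)-p|\lesssim py\le py^{1-\alpha/2}$ for $y\le\delta$. Splitting at $y=\delta$ gives, for all $u>0$,
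$$\big|E(1-e^{-u^2X^2}\mid T=t)-\Gamma(1-\alpha/2)pu^\alpha\big|\lesssim pu^{1+\alpha/2}+u^2 .$$
Apply this on $I_i$ with $u=\sqrt\lambda\,|\widehat r_i(t)|$, where $\lambda\le1$. Lemma 2.4(b), relation (2.9) and $d\le1$ give
$$E\Big|\Psi_n(\lambda)-\Gamma(1-\alpha/2)\lambda^{\alpha/2}\sum_{i<n}B_i\Big|\lesssim\lambda^{1/2+\alpha/4}M_n^{\alpha/2}+\lambda D_n+\lambda^{\alpha/2}.$$
The last term covers small $i$, exceptional events and $t\notin I_i$, by (2.5). When $\lambda\approx1/M_n$, the right side is at most $n^{-c}$. Lemma 2.5 then shows that, for every sequence $v=v_n\approx1$,
$$E\big|\Psi_n(v/\sigma_n)-v^{\alpha/2}\big|\le\eta_n.\tag{2.12}$$

*Proof of (i).* Write $\lambda=v/\sigma_n$. For $v=(\log n)^{-4/\alpha}$, subadditivity of $1-e^{-u}$ gives
$$(1-e^{-1})P(\lambda Q_n>1)\le E\Psi_n(\lambda)\le2(\log n)^{-2}.$$
Next, $\exp(\Psi_k(\lambda)-\lambda Q_k)$ is a supermartingale, because $e^\psi(1-\psi)\le1$. For $v=(\log n)^{2/\alpha}$ we obtain
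$$P(\lambda Q_n\le1)\le P\big(\Psi_n(\lambda)<\tfrac12\log n\big)+en^{-1/2}\le\eta_n .$$
Both bounds are summable along $n=2^k$. Since $Q_n$ is nondecreasing and $M_{2n}\le CM_n$, the Borel–Cantelli lemma gives $Q_n\approx M_n$ almost surely.

For the linear term, put $L_n=\sum_{i\le n}\min(1,|W_i|)$. By (2.4), (2.9) and Lemmas 2.4 and 2.6,
$$EL_n\lesssim M_n^{\alpha/2}+D_n\le n^{-c}M_n .$$
Markov's inequality along $n=2^k$ gives $L_n\le n^{-c}M_n$ eventually, almost surely. Hence
$$\sum_{i\le n}|W_i|\le L_n\log n+Q_n/\log n=o(Q_n)\quad\text{a.s.}$$
Thus $n(RE_n-1)\sim Q_n$ almost surely, and (i) follows.

*Proof of (ii).* We use the conditioning argument for sums of dependent variables; compare Durrett and Resnick [8]. Fix $v>0$, and let $\lambda=v/\sigma_n$ and $\Pi_k=\prod_{i\le k}(1-\psi_i(\lambda))$. By (2.2) and (2.5), $\max_{i\le n}\psi_i(\lambda)\to0$ in probability. So (2.12) gives $\Pi_n\to\pi_0:=\exp(-v^{\alpha/2})$ in probability.

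The sequence $(\Pi_k)$ is predictable and nonincreasing. Hence the last $k\le n$ with $\Pi_k\ge\pi_0/2$ is a stopping time $k^*$, and $P(k^*=n)\to1$. Optional stopping gives $E(e^{-\lambda Q_{k^*}}/\Pi_{k^*})=1$. The integrand is at most $2/\pi_0$, so $Ee^{-\lambda Q_n}\to\pi_0$. This proves (ii). □

**Corollary 2.7.** *Under [A1]–[A4], with $q$ and $\gamma^*$ as in (1.3), almost surely*
$$\limsup_{n\to\infty}\frac{\log(RE_n-1)}{\log n}=\frac{2-\alpha}{\alpha}\max\Big\{2\gamma-1,\ \frac{2\gamma(1+q)-\alpha q}{2+(2-\alpha)q}\Big\}.\tag{2.13}$$
*In particular, almost surely, $RE_n\to1$ if $\gamma<\gamma^*$, and $\limsup RE_n=\infty$ if $\gamma>\gamma^*$.*

*Proof.* Put $\theta(s)=2/(2+(2-\alpha)s)$ and $\theta^*=\max\{\theta(q),2-2/\alpha\}$. The right side of (2.13) equals $(1-\gamma)\theta^*+2\gamma/\alpha-1$. By Theorem 2.3(i), it suffices to show that $\limsup\log U_n^2/\log\nu_n=\theta^*$.

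For the upper bound, take $\theta=1$ or $\theta\in(\theta^*,1)$, and write $\theta=\theta(s)$. Then $s=0$ or $s<q$, so $f/p^s$ is bounded. The number $u=\alpha(1-\theta)/(2-\alpha)$ lies in $[0,1]$, and
$$\min(z,N/z)^2\le z^{1-u}(N/z)^{1+u}=(\nu_nf/p^s)^\theta\le C\nu_n^\theta .$$
Hence $U_n^2\le C\nu_n^\theta$.

For the lower bound, any fixed $t$ gives $U_n^2\ge\max(1,c\nu_n^{2-2/\alpha})$. If $q<\infty$, take $s>q$. There are points $t_k$ with $p(t_k)\to0$ and $f(t_k)\ge p(t_k)^s$. Let $n_k$ be the first $n$ for which $N\ge p^{-2/(2-\alpha)}$ at $t_k$. At $(n_k,t_k)$ we have
$$N\sim p^{-2/(2-\alpha)},\qquad z^2\sim N,\qquad\nu_{n_k}\le Np^{-s}\le CN^{1/\theta(s)}.$$
Therefore $U_{n_k}^2\ge cN\ge c\nu_{n_k}^{\theta(s)}$. Letting $s\downarrow q$ completes the proof. □

We now compute the normalization exactly for a Gaussian pair with correlation $0<|\rho|<1$. After standardizing $T$, which rescales $h_n$, and multiplying $Y$ by a constant, we may assume that
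$$Y=a+bT+\epsilon,\qquad T,\epsilon\text{ independent standard normal},\qquad\rho^2=\frac{b^2}{1+b^2}.\tag{2.14}$$
Put $\beta_r=1/(1-r\gamma)$, and
$$\omega=\frac{1-\rho^2}{1+\rho^2},\qquad\kappa=\frac{\rho^2}{1+\rho^2},\qquad\tau_n=\sqrt{2\omega\log\nu_n},\qquad\Theta_n=\frac{\cosh^2(\omega ab\tau_n)}{h_n\,\nu_n^{\omega}\,\tau_n^{4-4\kappa}},$$
$$k_0=\frac{\pi\beta_{1-l/2}^2}{\beta_{1-l}}\Big(\int\sqrt K\Big)^2,\qquad c_0=2^{-\omega}(2\pi)^{(1-3\kappa)/2}e^{\omega a^2(1-4\kappa)/2},$$
$$C_*=\frac{4\omega c_0\,\Gamma(\kappa)\Gamma(2-2\kappa)}{(\gamma+\kappa-\gamma\kappa)\,|b|^\omega k_0^{1-\kappa}} .$$

**Theorem 2.8.** *In the model (2.14) with $b\ne0$, if [A3] and [A4] hold, then*
$$\frac{RE_n-1}{\Theta_n}\xrightarrow{\ \mathcal D\ }\frac{\pi C_*^2}{2Z^2},\qquad Z\text{ standard normal}.$$
*Moreover, almost surely,*
$$RE_n-1=\Theta_n(\log n)^{O(1)}=n^{\frac{2\gamma-1+\rho^2}{1+\rho^2}+o(1)} .$$
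*Thus $RE_n\to1$ a.s. if $\gamma<(1-\rho^2)/2$, and $RE_n\to\infty$ a.s. if $\gamma>(1-\rho^2)/2$.*

*Proof.* Here $\alpha=1$, $\sigma_n=\pi A_n^2$, and $\Sigma$ has the law of $1/(2Z^2)$. By Theorem 2.3, it suffices to prove that $A_n\sim C_*\sqrt{n\Theta_n}$. We start from
$$\nu_nEB_n=\int E|\widehat r_n(t)|\,Np\,dt.\tag{2.15}$$

Write $m=a+bt$, $\tau=\tau_n$, $\tilde t=t+2ab\omega$ and $\zeta=Np^2$. We have $p=\sqrt{2/\pi}\,e^{-m^2/2}$, $\omega=1-2\kappa$ and $\omega b^2=\kappa$. Direct computation gives
$$f^\kappa p^{-\omega}=c_0e^{\omega ab\tilde t},\qquad\log\zeta=\frac{\tau^2-\tilde t^{\,2}}{2\omega}+O(1).\tag{2.16}$$
By Lemma 2.4(b), the integrand of (2.15) on $I_n$ is
$$\lesssim\min(Np,1/p)=\nu_n^\kappa f^\kappa p^{-\omega}\min(\zeta^{1-\kappa},\zeta^{-\kappa})\le C\nu_n^\kappa e^{\omega|ab|\tau}e^{-c\tau\,||\tilde t|-\tau|}.$$
Let
$$\mathcal Z_n=\big\{t:\ \big||\tilde t|-\tau\big|\le C_2(\log\log n)/\tau\big\}.$$
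If $C_2$ is large, the complement of $\mathcal Z_n$ contributes $o(\nu_n^\kappa e^{\omega|ab|\tau}\tau^{-2})$ to (2.15). On $\mathcal Z_n$ we have
$$|m|\sim|b|\tau,\qquad N=\nu_n^{2\kappa+o(1)},\qquad p=\nu_n^{-\kappa+o(1)},\qquad\xi:=Np^2m^2\approx1 .$$
The next lemma evaluates the integrand there.

**Lemma 2.9.** *Let $H(u)=\int_0^\infty e^{-v-\sqrt{uv}}\,dv$. Uniformly on $\mathcal Z_n$,*
$$E|\widehat r_n(t)|\sim|m|\,H(k_0\xi).$$

*Proof.* For $|t'-t|\le h_1$, the ratios $f(t')/f(t)$ and $p(t')/p(t)$ are $e^{O(\tau|t'-t|)}$, and $g(t',y)/p(t')=e^{O(\tau y)}$. Note that $e^{O(\tau)}=n^{o(1)}$, and that the number of indices with $h_i>\tau^{-2}$ is $\lesssim1$. Karamata's theorem therefore gives, for $k\in\{1/2,1\}$,
$$\sum_{i\le n}Ew_i^k\sim\sum_{i\le n}E\Big[w_i^k\frac{p(T_i)}{p}\Big]\sim N\beta_{1-kl}\int K^k.\tag{2.17}$$

For $j=1,2$ we have $E(X^j\mathbf 1_{|Y|>1}\mid T=t')\sim m^{-j}$. So $\sum_iw_iX_i^j\mathbf 1_{|Y_i|>1}$ has mean $(1+o(1))\beta_{1-l}Nm^{-j}$ and variance at most $CN$. By Chebyshev's inequality, it lies within $N^{3/4}$ of its mean with probability $1-O(n^{-c})$.

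Next, $P(\max_{i\le n}|X_i|>n^2)\le C/n$, and $\sum_iw_i|X_i|\mathbf 1_{1\le|X_i|\le n^2}$ has mean at most $Np\,n^{o(1)}$. By Markov's inequality, the responses with $|Y_i|\le1$ contribute at most $N\sqrt p$ to $|S|$, with probability $1-O(n^{-c})$.

Outside an event of probability $O(n^{-c})$ we thus have, with a uniform $o(1)$,
$$|\widehat r_n(t)|=\frac{(1+o(1))|m|}{1+\Xi},\qquad\Xi=\frac{m^2}{\beta_{1-l}N}\sum_{i\le n}w_iX_i^2\mathbf 1_{|Y_i|\le1}.$$
By (2.2), that event contributes $O(n^{-c})$ to the expectation.

Splitting the integral at $y=\sqrt u$ shows that, uniformly in $0<u\le n^{-c}$,
$$\int_0^1(1-e^{-u^2/y^2})g(t',y)\,dy\sim\sqrt\pi\,u\,p(t').$$
Apply this with $u^2=vm^2w_i/(\beta_{1-l}N)$. Independence and (2.17) give $-\log Ee^{-v\Xi}\sim\sqrt{k_0\xi v}$, uniformly in $0<v\le\log n$. Hence
$$E\frac1{1+\Xi}=\int_0^\infty e^{-v}Ee^{-v\Xi}\,dv=H\big((1+o(1))k_0\xi\big)+O(1/n).$$
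The function $H$ decreases and $uH(u)$ increases. So $H((1+o(1))k_0\xi)\sim H(k_0\xi)\gtrsim1$, and the lemma follows. □

By (2.16) and Lemma 2.9, the integrand of (2.15) on $\mathcal Z_n$ is asymptotic to
$$Np|m|H(k_0\xi)=c_0\nu_n^\kappa|m|^{-\omega}e^{\omega ab\tilde t}\,\xi^{1-\kappa}H(k_0\xi).$$
On the two components of $\mathcal Z_n$ we have $\tilde t=\pm\tau+o(1)$ and $|\partial_t\log\xi|\sim\tau/\omega$. For large $C_2$, the range of $\xi$ on each component tends to $(0,\infty)$. Fubini's theorem gives
$$\int_0^\infty\xi^{-\kappa}H(k_0\xi)\,d\xi=2k_0^{\kappa-1}\Gamma(\kappa)\Gamma(2-2\kappa).$$
Changing variables from $t$ to $\xi$, we obtain
$$EB_n\sim(\gamma+\kappa-\gamma\kappa)\,C_*\,\nu_n^{\kappa-1}\tau^{2\kappa-2}\cosh(\omega ab\tau).$$
This sequence is regularly varying with index $\gamma+\kappa-\gamma\kappa-1>-1$. Karamata's theorem gives $A_n\sim nEB_n/(\gamma+\kappa-\gamma\kappa)\sim C_*\sqrt{n\Theta_n}$, as required. □

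**Remark 2.10.** The same proofs apply to the non-recursive relative kernel estimator, refitted at every step. One replaces $h_i$ by $h_n$ in the weights, so that there are no early indices, and sets $\beta_r=1$. The threshold is unchanged.

## 3. Numerical study

The values in this section come from the formulas above; no simulation is involved. We consider the three models of [12], without their artificial outliers, and two further models. In each model the noise is independent of $T$.

- (M1): $Y=T+1+\epsilon$, with $T\sim\mathcal N(3,1)$ and $\epsilon\sim\mathcal N(0,1)$.
- (M2): $Y=T\sin(T/3)+\epsilon$, with $T$ and $\epsilon$ as in (M1).
- (M3): $Y=e^T+\epsilon$, with $T$ uniform on $[1,3]$ and $\epsilon\sim\mathcal N(0,0.1)$.
- (M4): model (M1) with slope 2 instead of 1.
- (M5): $Y=e^T\epsilon$, with $T$ as in (M3) and $\epsilon$ Gamma distributed with shape $1/3$.

In (M1) and (M2), $f/p^s$ is bounded for $s<1$ and unbounded for $s>1$, so $q=1$. The same computation gives $q=1/4$ in (M4). When $I$ is compact, $q=\infty$.

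**Table 1.** Thresholds and values of the exponent (2.13).

| Model | $\alpha$ | $q$ | $\gamma^*$ | Exponent at $\gamma=1/5$ | Exponent at $\gamma=3/10$ |
|---|---|---|---|---|---|
| M1, M2 | 1 | 1 | 1/4 | −1/15 | 1/15 |
| M3 | 1 | ∞ | 1/2 | −3/5 | −2/5 |
| M4 | 1 | 1/4 | 1/10 | 1/9 | 2/9 |
| M5 | 1/3 | ∞ | 1/6 | 1/5 | 4/5 |

We draw the following remarks.

(1) Remark 2.1 of [12] suggests exponents $1/5<\gamma<1/3$. For (M1) and (M2) the threshold lies inside this range.

(2) In (M1) with $h_n=cn^{-\gamma}$, the critical case is also settled. Here $a=4$ and $b=1$, so the hyperbolic cosine in $\Theta_n$ exceeds every power of $\log n$. Hence $RE_n\to\infty$ a.s. for $1/4\le\gamma<1$.

(3) The bandwidth $n^{-1/5}$ fails in (M4), which differs from (M1) only by a stronger signal. It also fails in (M5), whose responses are positive.

(4) Below the threshold the decay can be extremely slow. In (M1) with $h_n=n^{-1/5}$,
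$$\Theta_n\asymp n^{-1/15}(\log n)^{-4/3}\exp\Big(\tfrac83\sqrt{\tfrac8{15}\log n}\Big),$$
and the right side begins its final decrease only near $n=10^{74}$. Our results are asymptotic, and make no claim about the sample sizes used in [12].

## 4. Conclusion

Under [A1]–[A4], the recursive relative predictor has infinite expected error. Its observed error still converges to the optimal value when $\gamma<\gamma^*$, and it is unbounded when $\gamma>\gamma^*$. In both cases the excess error, suitably normalized, has a one-sided stable limit. The threshold does not depend on the kernel or on $l$, and it equals $(1-\rho^2)/2$ in the Gaussian model (2.14). At $\gamma=\gamma^*$, Theorem 2.3 still gives the limit law and the order up to logarithmic factors, but we have not decided convergence in general.

## References

1. Amiri, A. (2010). Rates of almost sure convergence of families of recursive kernel estimators. Ann. Inst. Stat. Univ. Paris, 54(3), 3–24.
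2. Biau, G., Bleakley, K., Györfi, L. & Ottucsák, G. (2010). Nonparametric sequential prediction of time series. J. Nonparametr. Stat., 22, 297–317.
3. Bingham, N. H., Goldie, C. M. & Teugels, J. L. (1987). Regular Variation. Cambridge University Press.
4. Boucheron, S., Lugosi, G. & Massart, P. (2013). Concentration Inequalities. Oxford University Press.
5. Bouhadjera, F., Ould Saïd, E. & Remita, M. R. (2019). Nonparametric relative error estimation of the regression function for censored data. arXiv:1901.09555.
6. Dawid, A. P. (1984). Statistical theory: the prequential approach. J. Roy. Statist. Soc. A, 147, 278–292.
7. Demongeot, J., Hamie, A., Laksaci, A. & Rachdi, M. (2016). Relative-error prediction in nonparametric functional statistics: theory and practice. J. Multivariate Anal., 146, 261–268.
8. Durrett, R. & Resnick, S. I. (1978). Functional limit theorems for dependent variables. Ann. Probab., 6, 829–846.
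9. Hilgert, N. & Portier, B. (2009). Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models. arXiv:0905.2327.
10. Hyndman, R. J. & Koehler, A. B. (2006). Another look at measures of forecast accuracy. Int. J. Forecast., 22, 679–688.
11. Jones, M. C., Park, H., Shin, K., Vines, S. & Jeong, S. (2008). Relative error prediction via kernel regression smoothers. J. Statist. Plann. Inference, 138, 2887–2898.
12. Lessak, R., Mezhoud, K. A. & Mohdeb, Z. (2025). Study of recursive relative regression predictor. Gulf J. Math., 20(1), 391–404.
13. Logan, B. F., Mallows, C. L., Rice, S. O. & Shepp, L. A. (1973). Limit distributions of self-normalized sums. Ann. Probab., 1, 788–809.
14. de Myttenaere, A., Golden, B., Le Grand, B. & Rossi, F. (2016). Mean absolute percentage error for regression models. Neurocomputing, 192, 38–48.
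15. Park, H. & Stefanski, L. A. (1998). Relative-error prediction. Statist. Probab. Lett., 40, 227–236.
16. Slaoui, Y. & Khardani, S. (2020). Nonparametric relative recursive regression. Dependence Modeling, 8. https://doi.org/10.1515/demo-2020-0013
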